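\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rL}{\mathrm{rLRT}}
\newcommand{\bW}{\mathbf W}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Regularized LRT for Large Scale Covariance Matrices:\\
Error $1/n$ with Four Moments, a Universal Null Law with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Choi, Ng and Lim proved that the regularized likelihood ratio statistic is asymptotically normal when $p/n$ has a limit in $(0,1)$, the fourth moment equals three, and the covariance matrix is the identity or has finitely many distant spikes. We approximate the law of this statistic by the convolution of a normal law, which does not depend on the distribution of the entries, with the law of an explicit sum of independent variables. The Kolmogorov error is $O(1/n)$ under four moments, $O(n^{3-q})$ under $q\in(3,4)$ moments, and $o(1)$ under three. The dimension may exceed the sample size, and the covariance matrix need not be spiked. No normal law achieves this. We find the order of the best normal approximation under the null, and it is $O(1/n)$ if and only if the sixth moment is finite. Subtracting an observable version of the sum gives a test that needs no knowledge of the kurtosis, is asymptotically valid under three moments, and has size error $O(1/n)$ under four.
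\end{abstract}

\section{Introduction}

Tests on a covariance matrix whose dimension $p$ is comparable to the sample size $n$ are calibrated by limit theorems. Large data sets often have heavy tails, so it matters how many moments these theorems require and how accurate they are when few moments exist.

We study the hypothesis $\mathcal H_0:\Sigma=I_p$. Let $S$ be the centered, unbiased sample covariance matrix. Bai et al.\ \cite{BJYZ} corrected the null law of the likelihood ratio test (LRT) for large $p$. Choi, Ng and Lim \cite{CNL} then introduced the regularized statistic
\[
\rL=\tr\,\widehat\Sigma-\log\det\widehat\Sigma-p,\qquad \widehat\Sigma=\lambda S+(1-\lambda)I_p,\quad 0<\lambda<1 .
\]
Their Theorems 1 and 2 give its asymptotic normality, without a rate, for $\Sigma=I_p$ and for finitely many distant spikes. They assume that $p/n$ has a limit in $(0,1)$ and that the standardized entries have fourth moment three.

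The central limit theorem of \cite{BS}, on which those results rest, is available for any finite fourth moment \cite{ZBY,NY}. Error bounds for Gaussian entries, or smooth functions of them, follow from second order Poincar\'e inequalities \cite{Ch09,HJS}. For general entries, the best rate we know of in the literature is $O(n^{-1/2+\epsilon})$, due to Cui, Hu, Bai and Hu \cite{CHBH}. It covers all analytic linear spectral statistics of the uncentered matrix, under ten moments and fourth moment three. For Wigner matrices with all moments finite, Bao and He \cite{BH} obtain $O(n^{-1+\epsilon})$ after removing the contribution of the diagonal. When the fourth moment is infinite, the order of the fluctuations itself can change \cite{BM}.

We show that the effect of heavy tails on the rLRT is carried by one explicit sum $U$ of independent variables. With $\zeta$ standard normal and independent of $U$, Theorem \ref{T1} states that
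\[
\sup_x\big|P(\rL\le x)-P(\mu+\sigma\zeta+U\le x)\big|\le \frac Cn\Big\{E|z|^3\min(|z|,\sqrt n)\Big\}^2,
\]
where $z$ is a standardized entry and $\mu,\sigma$ do not depend on its law. Under the assumptions of \cite{CNL} the error is thus $O(1/n)$, although every normal approximation may have logarithmic error (Corollary \ref{C1}). Theorem \ref{T2} gives the same bound for a corrected statistic with a fixed normal null law.

Separating a sum over single entries from a universal remainder goes back to Aizenman, Lebowitz and Ruelle \cite{ALR} for spin glasses. Related subtractions appear in \cite{CZZ,BH}. The exponent three also occurs in the limit theorem of Heiny and Parolya \cite{HP} for determinants of correlation matrices. Our proof uses Stein's method with a resampling identity in the spirit of \cite{Ch08}, a smoothing recursion as in \cite{Bo,CHBH}, and the interpolation by mixtures of \cite{KY}. The additional work is to treat each entry without a power series in that entry, so that large entries are kept.

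Section 2 gives the model and the tools. Section 3 states the main results, and Section 4 applies them to testing. Section 5 discusses their limits. The proofs are in the appendix.

\section{Random matrix theory}

\subsection{The model and its deterministic equivalent}

Let $Z=(z_{ia})$ be an $n\times p$ matrix of independent copies of a real variable $z$ with $Ez=0$ and $Ez^2=1$. The observations are the rows of $Z\Sigma^{1/2}$ plus an unknown mean vector. Put
\[
N=n-1,\quad \gamma=\frac pN,\quad B=I_n-\frac{\mathbf 1\mathbf 1^\top}n,\quad Y=\frac Z{\sqrt N},\quad X=BY\Sigma^{1/2}.
\]
Then $X$ is observable and $S=X^\top X$. We assume throughout that, for a constant $K$,
\begin{equation}\label{A}
K^{-1}\le \frac pn\le K,\quad K^{-1}\le\lambda\le1-K^{-1},\quad \|\Sigma\|\le K,\quad \min_a\Sigma_{aa}\ge K^{-1},\quad E|z|^3\le K .
\end{equation}
The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$ unless stated otherwise. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q$ norm. The Kolmogorov distance is $d_K$, and $\Phi,\varphi$ are the standard normal distribution function and density.

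Let $t=\lambda/(1-\lambda)$ and $Q=(I+tS)^{-1}$, so that
\[
\rL=\lambda\,\tr S-\log\det(I+tS)-p\{\lambda+\log(1-\lambda)\}.
\]
By monotonicity there is a unique $m\in(0,1)$ with
\begin{equation}\label{fix}
m=1-N^{-1}\tr D,\qquad D=tm\Sigma(I+tm\Sigma)^{-1}.
\end{equation}
This is the Mar\v cenko--Pastur equation at $-1/t$. Put $d_a=D_{aa}$ and $\rho=N^{-1}\tr D^2$. Since $m\ge(1+t\,\tr\Sigma/N)^{-1}\ge c$, we have $c\le d_a\le1$ and $c\le\rho\le1-m\le1-c$.

The expressions below are classical; see \cite{HKLNP,NY}. We need their errors in the real case, so the appendix includes a proof by the method of \cite{HKLNP}.

\begin{proposition}\label{P1}
If $z$ is Gaussian, then $\|EQ-(I-D)\|\le C/n$ and
\begin{align*}
E\log\det(I+tS)&=-\log\det(I-D)-\tr D-N\log m+\tfrac12\log(1-\rho)+O(1/n),\\
\Var\log\det(I+tS)&=-2\log(1-\rho)+O(1/n).
\end{align*}
\end{proposition}

\subsection{Moment inequalities}

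Parts (a)--(c) of the next proposition can be found in \cite{BLM}, and (d) is due to Lata\l a \cite{La}. The constants are absolute.

\begin{proposition}\label{P2}
Let $f$ be a function of finitely many independent variables.
\begin{enumerate}
\item[(a)] (Efron--Stein) $\Var f\le\sum_kE\,\Var_kf$, where $\Var_k$ is the variance in the $k$th variable.
\item[(b)] (Poincar\'e) $\Var f\le CE\|\nabla f\|^2$ if the variables are standard normal, or if they lie in $[-2,2]$ and $f$ is convex.
\item[(c)] (Rosenthal) For independent centered $x_k$ and $q\in\{3,4\}$, $E|\sum x_k|^q\le C(\sum Ex_k^2)^{q/2}+C\sum E|x_k|^q$.
\item[(d)] A matrix with independent centered entries $x_{ia}$ has expected operator norm at most $C\{\max_i(\sum_aEx_{ia}^2)^{1/2}+\max_a(\sum_iEx_{ia}^2)^{1/2}+(\sum_{i,a}Ex_{ia}^4)^{1/4}\}$.
\end{enumerate}
\end{proposition}

\section{Main results}

Define
\begin{align*}
U&=\sum_{i=1}^n\sum_{a=1}^p\Big\{\frac{\lambda\Sigma_{aa}z_{ia}^2}n-\log\Big(1+\frac{d_az_{ia}^2}N\Big)\Big\},\\
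\mu&=-p\{\lambda+\log(1-\lambda)\}+\log\det(I-D)+N\log m+\Big(2+\frac1N\Big)\tr D\\
&\qquad-\frac12\log(1-\rho)-\frac3{2N}\sum_ad_a^2,\\
\sigma^2&=-2\log(1-\rho)-2\rho+\frac2N\sum_{a\ne b}(\lambda\Sigma_{ab}-D_{ab})^2 .
\end{align*}
Note that $c\le\rho^2\le\sigma^2\le C$. The error is measured by
\[
\varepsilon_n=M^2/n,\qquad M=E\{|z|^3\min(|z|,\sqrt n)\}.
\]
For $3\le q\le4$ we have $\varepsilon_n\le(E|z|^q)^2n^{3-q}$. For a fixed law with finite third moment, $\varepsilon_n\to0$ by dominated convergence.

\begin{theorem}\label{T1}
Assume (\ref{A}), and let $\zeta$ be standard normal and independent of $U$. For all $n\ge2$,
\[
d_K(\rL,\ \mu+\sigma\zeta+U)\le C\varepsilon_n .
\]
\end{theorem}

When $\Sigma=I_p$, equation (\ref{fix}) gives $D=dI_p$ with
\[
d=\frac{2\lambda}{1+\lambda\gamma+\sqrt{(1+\lambda\gamma)^2-4\lambda^2\gamma}},\qquad \lambda-d=\lambda\gamma d(1-d)\ge c .
\]
If also the law is fixed and $m_4=Ez^4<\infty$, Lindeberg's theorem applies to $U$. The rLRT is then asymptotically normal with mean
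\[
p\log\frac{1-d}{1-\lambda}+pd+N\log(1-\gamma d)-\frac12\log(1-\gamma d^2)+\frac{m_4-3}2\gamma d^2
\]
and variance $\sigma^2+(m_4-1)\gamma(\lambda-d)^2$. For $m_4=3$ and $\gamma<1$ this is Theorem 1 of \cite{CNL} in closed form.

The sum $U$ is not observable, because the population mean is unknown. Replacing the entries by residuals leads to
\[
\rL^*=\rL-\sum_{i,a}\big\{\lambda X_{ia}^2-\log(1+dX_{ia}^2)\big\}.
\]

\begin{theorem}\label{T2}
Assume (\ref{A}) and $\Sigma=I_p$, so that $\sigma^2=-2\log(1-\gamma d^2)-2\gamma d^2$. For all $n\ge2$,
\[
d_K(\rL^*,\ \mu-\gamma d+\sigma\zeta)\le C\varepsilon_n .
\]
\end{theorem}

No change of centering or scaling gives this accuracy for the uncorrected statistic.

\begin{corol}\label{C1}
Let $\Sigma=I_p$ and let $z$ have a fixed law with $Ez^4<\infty$. Put $L_n=n^{-1}E\min(z^6,n^3)$. For all large $n$, with constants that may depend on $Ez^4$,
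\[
cL_n-C/n\le\inf_{x\in\mathbb R,\,v>0}d_K(\rL,\ x+\sqrt v\,\zeta)\le CL_n .
\]
In particular, the infimum is $O(1/n)$ if and only if $Ez^6<\infty$.
\end{corol}

For example, tails $P(|z|>x)\asymp x^{-4}(\log x)^{-2}$ are allowed in \cite{CNL}. For them every normal approximation has error at least of order $(\log n)^{-2}$, while the errors in Theorems \ref{T1} and \ref{T2} are $O(1/n)$.

\section{Testing the identity covariance matrix}

In this section $\mu,\sigma,d$ take their null values, which depend only on $n,p,\lambda$. Reject $\mathcal H_0$ when
\begin{equation}\label{test}
\rL^*>\mu-\gamma d+\sigma\Phi^{-1}(1-\alpha).
\end{equation}
By Theorem \ref{T2} the size is $\alpha+O(\varepsilon_n)$. No moment has to be estimated, and the correction costs $O(np)$ operations. The power against spiked alternatives is as follows.

\begin{corol}\label{C2}
Let $z$ have a fixed law with $E|z|^3<\infty$. Suppose the nonzero eigenvalues of $\Sigma-I_p$ are finitely many fixed numbers $\beta_j>-1$. Then $\rL$ and $\rL^*$ exceed their null values, computed from the same $Z$, by
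\[
\sum_j\{\lambda\beta_j-\log(1+d\beta_j)\}+o_P(1)\quad\text{and}\quad\sum_j\{d\beta_j-\log(1+d\beta_j)\}+o_P(1),
\]
respectively. The power of (\ref{test}) is $\Phi\big[\Phi^{-1}(\alpha)+\sigma^{-1}\sum_j\{d\beta_j-\log(1+d\beta_j)\}\big]+o(1)$.
\end{corol}

The first shift extends Theorem 2 of \cite{CNL}. One formula serves for close and distant spikes, as the simulations in that paper suggested. Shifts of this kind are known for Gaussian data \cite{OMH,PMC}. The second shift is positive for spikes of either sign, whereas the first is negative for small negative spikes.

\section{Discussion}

First, the correction removes the term $(\lambda-d)\sum_j\beta_j$ from the shift. It can therefore lower the power against small positive spikes. We do not claim that (\ref{test}) dominates the original test.

Second, Corollary \ref{C1} is a lower bound for normal approximation only. We have not proved that $\varepsilon_n$ is the exact order in Theorems \ref{T1} and \ref{T2}, or that three moments are necessary.

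Finally, the proof uses the form of the log-determinant, so it does not cover all the test functions of \cite{CHBH}. The constants are not uniform as $\lambda$ tends to $0$ or $1$.

\appendix
\section{Proof of the main theorems}

We have $1/4\le M\le K\sqrt n$, so we may assume that $n$ is large. The index $k=(i,a)$ runs over the entries $y_k$ of $Y$, and $\partial_k=\partial/\partial y_k$. Write $\hat s=\min(|s|,1)$. Let $\xi$ be an independent copy of $y_k$. Then
\begin{equation}\label{mom}
E\xi^2=1/N,\qquad E|\xi|^3\le Cn^{-3/2},\qquad E\xi^2\hat\xi^2\le E|\xi|^3\hat\xi\le CM/n^2 .
\end{equation}

In $\mathbb R^{n+p}$ put $b_i=(B\mathbf e_i,0)$ and $c_a=(0,\sqrt t\,\Sigma^{1/2}\mathbf e_a)$, where $\mathbf e_i,\mathbf e_a$ are coordinate vectors. Let
\[
V_k=b_ic_a^\top-c_ab_i^\top,\qquad H=I+\sum_ky_kV_k=\begin{pmatrix}I&\sqrt tX\\-\sqrt tX^\top&I\end{pmatrix},\qquad G=H^{-1}.
\]
Then $\det H=\det(I+tS)$, $\|G\|\le1$, and the lower right block of $G$ is $Q$. Define the bounded quantities
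\[
u_i=b_i^\top Gb_i,\quad v_a=c_a^\top Gc_a,\quad q_k=u_iv_a,\quad \eta_k=q_k-d_a,\quad o_k=c_a^\top Gb_i=-b_i^\top Gc_a .
\]
The matrix $\mathsf O=(o_{ia})=tXQ\Sigma^{1/2}$ has bounded norm and zero column sums. Differentiation gives
\begin{equation}\label{ode}
\partial_k\log\det H=2o_k,\qquad\partial_ko_k=q_k-o_k^2,\qquad\partial_kq_k=-4q_ko_k .
\end{equation}

For a symmetric $A$ with $\|A\|\le C$, let $\mathcal TY=BYA-(N/n)Y\,\mathrm{diag}(A)$. The operator $\mathcal T$ on $\mathbb R^{n\times p}$ is symmetric and bounded, and has zero diagonal. Thus $e_k=(\mathcal TY)_k$ does not depend on $y_k$. Put
\[
W_0=\langle Y,\mathcal TY\rangle-\log\det H,\qquad g_k=e_k-o_k=\tfrac12\partial_kW_0 .
\]

For $r\in[0,1]$, form $Y'$ by keeping each entry of $Y$ with probability $r$ and resampling it otherwise, independently. A prime means evaluation at $Y'$. A superscript $\circ$ means evaluation at $y_k=y_k'=0$, and $E_k$ integrates over $(y_k,y_k')$. Under $E_G$ these pairs are Gaussian with the same covariance. All bounds are uniform in $r$. The event $\Omega_k=\{|y_k|,|y_k'|\le2/\sqrt N\}$ has probability at least $1/2$, so
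\begin{equation}\label{insert}
E\Theta\le2E[\Theta;\Omega_k]\quad\text{for every $\Theta\ge0$ that does not depend on $(y_k,y_k')$.}
\end{equation}
Lemmas \ref{L1}--\ref{L3}, used below, are in Section \ref{tech}.

\subsection{Proof of Theorem \ref{T1}}

Take $A=\lambda\Sigma$ and $W=\rL-U$. Then
\begin{equation}\label{W}
W=W_0+\sum_k\log(1+d_ay_k^2)-p\{\lambda+\log(1-\lambda)\},
\end{equation}
and $U=\sum_k\chi_a(y_k)$ with $|\chi_a(s)|\le Cs^2$. Let $\bW=(W-EW,U)$, and let $\bW^k$ be its value at $y_k=0$.

\medskip\noindent\emph{Step 1: one entry.} Let $\delta_k(s)$ be the change in $W$ as $y_k$ goes from $0$ to $s$. In this step write $o,q,\eta$ for $o_k^\circ,q_k^\circ,\eta_k^\circ$. By Lemma \ref{L2}(a,b) and (\ref{ode}),
\begin{equation}\label{cav}
\|e_k\|_3+\|o\|_3\le Cn^{-1/2},\qquad E\eta^2\le CM/n .
\end{equation}
The determinant formula for a rank two perturbation gives $\delta_k(s)=2se_k-\ell(s)$, where
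\[
\ell(s)=\log\frac{(1+so)^2+s^2q}{1+d_as^2}=\log(1+x),\qquad x=\frac{2so+s^2(\eta+o^2)}{1+d_as^2}.
\]
For all real $s$,
\begin{align}
\ell(s)-\frac{2so+s^2\eta}{1+d_as^2}&=O\big(|s|\hat s\,o^2+|s|\hat s^3\eta^2\big),\label{E1}\\
\ell(s)-\frac{2so+s^2\eta}{1+d_as^2}&=-s^2o^2-2s^3o\eta+O\big(|s|^3|o|^3+|s|^3\hat s(o^2+\eta^2)\big).\label{E2}
\end{align}
Indeed, $|x|\le C(\hat s|o|+\hat s^2|\eta|)$ because $d_a\ge c$. If $|x|\le1/2$, then $\ell=x+O(x^2)$ gives (\ref{E1}). Otherwise $\hat s$ and $|o|+|\eta|$ are both at least $c$, and it suffices that $|\ell(s)|\le C|s|$, which follows from (\ref{ode}). Formula (\ref{E2}) follows from $\ell=x-x^2/2+O(|x|^3)$ for $|s|\le c$, and from (\ref{E1}) for $|s|>c$.

Put $\nu_k(s)=\delta_k(s)-2sg_k^\circ$. Up to the error in (\ref{E1}), it equals $(2d_as^3o-s^2\eta)/(1+d_as^2)$. Let $\pi_a=E\{\xi^3/(1+d_a\xi^2)\}=O(n^{-3/2})$. From (\ref{mom}), (\ref{ode}) and (\ref{cav}),
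\begin{equation}\label{inc}
\begin{gathered}
|\delta_k(s)|\le C|s|(|e_k|+|o_k^\circ|+\Xi_k+|s|),\qquad E\nu_k(\xi)^2\le C\varepsilon_nn^{-2},\\
\|E_\xi\{\xi\nu_k(\xi)\}+\pi_a\eta_k^\circ\|_{3/2}\le C\varepsilon_nn^{-3/2}.
\end{gathered}
\end{equation}
Here $\Xi_k=0$. For use in Theorem \ref{T2}, we allow below any $\Xi_k\ge0$ that does not depend on $(y_k,y_k')$ and has $E\Xi_k^2\le CM/n^3$. By Proposition \ref{P2}(a), $\Var W\le\sum_kE\delta_k(\xi)^2\le C$.

\medskip\noindent\emph{Step 2: test functions.} Let
\[
\mathcal D(x)=P(W-EW+U\le x)-P(\sigma\zeta+U\le x),\qquad\Delta=\sup|\mathcal D|.
\]
Fix $h>0$, let $\varphi_h$ be the density of $h\zeta$, and put $\kappa=1+\Delta/h$. The second distribution function is $C$-Lipschitz and the first is monotone. Hence $\mathcal D$ or $-\mathcal D$ exceeds $\Delta-Ch$ on some interval of length $4h$. This gives the first inequality in
\begin{equation}\label{smooth}
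\Delta\le2\sup|\mathcal D*\varphi_h|+Ch,\qquad\sup_xE\varphi_h(W+U-x)\le C\kappa .
\end{equation}
The second follows by integration by parts.

The function $f(w,x)=\Phi(w\wedge x)\{1-\Phi(w\vee x)\}/\varphi(w)$ solves Stein's equation $\partial_wf-wf=1\{w\le x\}-\Phi(x)$, and $f$ and $\partial_wf$ are bounded. For $w<x$ we have $\partial_xf=-\varphi(x)\Phi(w)/\varphi(w)$, which is bounded, and
\[
\partial_w^2f=f+w\partial_wf,\qquad\partial_w\partial_xf=w\partial_xf-\varphi(x),\qquad\partial_x^2f=-x\partial_xf .
\]
These three are $O(1+|w|)$; for the last, use $x\varphi(x)/\varphi(w)\le1+w$ when $0<w<x$. The region $w>x$ is symmetric. The function $f+(x-w)_+$ is $C^1$ across $w=x$.

For fixed $x$, put
\[
F(w,u)=\sigma^{-1}\int f\big(w/\sigma,(x+v-u)/\sigma\big)\varphi_h(v)\,dv .
\]
Then $F$ and $\nabla F$ are bounded, and
\begin{equation}\label{stein}
(\mathcal D*\varphi_h)(x)=\sigma^2E\partial_1F(\bW)-\Cov(W,F(\bW)).
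\end{equation}
Moreover, $\nabla F$ is a constant vector times $\Phi((x-w-u)/h)$, plus a function with derivative $O(1+|w|)$. Let $J(s)$ be the oscillation of $\nabla F$ on the ball of radius $s$ about $\bW$. By (\ref{smooth}) and $\Var W\le C$, we have $J\le C$ and $EJ(s)\le C\kappa s$, uniformly in $x$.

Put
\[
\alpha_k=1+\sqrt n\,(|e_k|+|e_k'|+|o_k^\circ|+|o_k^{\circ\prime}|+\Xi_k),\qquad\theta_k=1+\sqrt n\,(|y_k|+|y_k'|+|\xi|).
\]
Let $J_k$ be the oscillation of $\nabla F$ on the ball of radius $C\theta_k(\alpha_k+\theta_k)/n$ about $\bW^k$. By (\ref{inc}), this ball contains $\bW$ and $\bW^k+(\delta_k(\xi),\chi_a(\xi))$. We claim that
\begin{equation}\label{master}
\sum_kE\,\theta_k^2\alpha_k^2J_k\le C\kappa Mn .
\end{equation}
Since $\theta_k$ is independent of $(\alpha_k,\bW^k)$, we may first replace it by a constant $\theta\ge1$ and apply (\ref{insert}). On $\Omega_k$ we have $\alpha_k\le C\bar\alpha_k$ and $\|\bW-\bW^k\|\le C\bar\alpha_k/n$, with $\bar\alpha_k$ as in Lemma \ref{L3}. That lemma bounds the sum by
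\[
C\theta^2E\sum_k\bar\alpha_k^2\{J(C\theta\bar\alpha_k/n)+J(C\theta^2/n)\}\le Cn\theta^2\{\kappa\theta+M+\kappa\min(\theta^2,n)\}.
\]
Integrating over $\theta$ with (\ref{mom}) proves (\ref{master}).

\medskip\noindent\emph{Step 3: sums over entries.} Let $\mathcal F$ be $\partial_1F$, $\partial_2F$ or the constant $1$, and write $\av\Theta=\sum_kE\{\Theta_k\mathcal F(\bW^k)\}$. For nonrandom $|\omega_a|\le1$ we claim that
\begin{gather}
\av{\omega e},\ \av{\omega o^\circ},\ \av{\omega e\eta^{\circ\prime}},\ \av{\omega o^\circ\eta^{\circ\prime}}=O(\kappa M\sqrt n),\qquad\av{\omega\eta^\circ}=O(\kappa Mn),\label{S1}\\
\av{g^\circ g^{\circ\prime}}=\sum_k\big(E_Gg_kg_k'-rd_a^2/N\big)\,E\mathcal F(\bW)+O(\kappa M^2).\label{S2}
\end{gather}
The same holds with primed and unprimed factors interchanged, and with $\kappa=1$ when $\mathcal F=1$.

By (\ref{ode}), at $y_k=s$ we have
\[
o_k=o_k^\circ+s\{q_k^\circ-(o_k^\circ)^2\}+O\big(|s|\hat s(|o_k^\circ|+\hat s)\big),\qquad q_k=q_k^\circ+O\big(\hat s(|o_k^\circ|+\hat s)\big).
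\]
Together with (\ref{mom}), this yields
\begin{gather*}
E_ko_k=o_k^\circ+O(\alpha_kn^{-3/2}),\qquad E_k\eta_k=\eta_k^\circ+O(\alpha_k/n),\\
E_ke_k\eta_k'=e_k\eta_k^{\circ\prime}+O(\alpha_k^2n^{-3/2}),\qquad E_ko_k\eta_k'=o_k^\circ\eta_k^{\circ\prime}+O(\alpha_k^2n^{-3/2}),\\
E_kg_kg_k'-\frac{rd_a^2}N=g_k^\circ g_k^{\circ\prime}+\frac{rd_a}N(\eta_k^\circ+\eta_k^{\circ\prime})+O\Big(\frac{\alpha_k^2+M}{n^2}+\frac{|\eta_k^\circ\eta_k^{\circ\prime}|}n\Big).
\end{gather*}
By (\ref{cav}), the summed errors are within the claimed bounds. Next, for any $\Theta_k$,
\[
\sum_kE\{(E_k\Theta_k)\mathcal F(\bW^k)\}=E\Big\{\mathcal F(\bW)\sum_k\Theta_k\Big\}+O\Big(\sum_kE|\Theta_k|J_k\Big),
\]
with no error if $\mathcal F=1$. In each case the first term on the right is given by Lemma \ref{L2}(c,d), and the second is bounded by (\ref{master}) as follows. For the first four sums, $|\Theta_k|\le C\theta_k\alpha_k/\sqrt n$. For $\Theta_k=\omega_a\eta_k$, use Cauchy--Schwarz and $\sum_kE\eta_k^2\le CMn$. For $\Theta_k=g_kg_k'-rd_a^2/N$, use $|\Theta_k|\le C\theta_k^2\alpha_k^2/n$; the terms linear in $\eta^\circ,\eta^{\circ\prime}$ are covered by (\ref{S1}). This proves (\ref{S1}) and (\ref{S2}).

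\medskip\noindent\emph{Step 4: the Stein identity.} Differentiating $E\{W'F(\bW)\}$ in $r$ gives
\[
\Cov(W,F(\bW))=\int_0^1\sum_kE\Big[\psi_k\big\{F\big(\bW^k+(\delta_k(\xi),\chi_a(\xi))\big)-F(\bW^k)\big\}\Big]dr,
\]
where $\psi_k=\delta_k'(\xi)-E_\xi\delta_k'(\xi)$ is computed from $Y'$. The expression in braces equals
\begin{equation}\label{split}
\delta_k(\xi)\partial_1F(\bW^k)+O(|\delta_k(\xi)|J_k)+\big\{F\big(\bW^k+(0,\chi_a(\xi))\big)-F(\bW^k)\big\}.
\end{equation}

For the first term, (\ref{cav}), (\ref{inc}) and H\"older's inequality give
\[
E_\xi\{\psi_k\delta_k(\xi)\}=\frac4Ng_k^\circ g_k^{\circ\prime}-2\pi_a(g_k^\circ\eta_k^{\circ\prime}+g_k^{\circ\prime}\eta_k^\circ)
\]
up to an error of $L^1$ norm $C\varepsilon_nn^{-2}$. The Gaussian covariance identity reads $\Var_GW_0=(4/N)\int_0^1\sum_kE_Gg_kg_k'\,dr$. So by (\ref{S1}) and (\ref{S2}) the first term contributes
\begin{equation}\label{main}
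\Big(\Var_GW_0-\frac2N\sum_ad_a^2\Big)E\partial_1F(\bW)+O(\kappa\varepsilon_n).
\end{equation}

To compute the coefficient, note that $\Sigma^{1/2}Y^\top\mathsf O=(I-Q)\Sigma^{1/2}$, and that $E_GQ$ commutes with $\Sigma$ by orthogonal invariance. Thus $E_GY^\top\mathsf O=I-E_GQ$; for singular $\Sigma$ this follows by continuity. Gaussian integration by parts and Proposition \ref{P1} give
\begin{align*}
\Cov_G(\langle Y,\mathcal TY\rangle,\log\det H)&=\frac2NE_G\langle\mathcal TY,\mathsf O\rangle=\frac2N\sum_{a\ne b}A_{ab}D_{ab}+O(1/n),\\
\Var_G\langle Y,\mathcal TY\rangle&=\frac2N\sum_{a\ne b}A_{ab}^2+O(1/n).
\end{align*}
The coefficient in (\ref{main}) is therefore
\begin{equation}\label{var}
\frac2N\sum_{a\ne b}(A_{ab}-D_{ab})^2-2\rho-2\log(1-\rho)+O(1/n)=\sigma^2+O(1/n).
\end{equation}

For the second term of (\ref{split}), use $|\psi_k\delta_k|\le\psi_k^2+\delta_k^2$. The parts $2\xi g_k^\circ$ and $2\xi g_k^{\circ\prime}$ are $O(\theta_k\alpha_k/n)$ and contribute $O(\kappa M/n)$ by (\ref{master}). The parts $\nu_k,\nu_k'$ contribute $O(\varepsilon_n)$ by (\ref{inc}).

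The third term of (\ref{split}) is $O(\hat\xi^2)$. By (\ref{E1}), $\psi_k$ is a combination of $e_k'$, $o_k^{\circ\prime}$ and $\eta_k^{\circ\prime}$, plus the centered error of (\ref{E1}). That error contributes at most $Cn^2(M/n^2)(M/n)=C\varepsilon_n$. The three coefficients depend only on $\xi$ and $a$. The first two are $O(|\xi|+n^{-1/2})$ and the last is $O(\hat\xi^2+1/n)$. Write the third term as
\[
\int_{|v|\le C\xi^2}\omega_a(\xi,v)\,\partial_2F\big(\bW^k+(0,v)\big)\,dv,\qquad\omega_a(\xi,v)\in\{0,\pm1\}.
\]
For fixed $\xi$ and $v$ the weights are nonrandom, and the shift by $v$ only changes $x$. So (\ref{S1}) applies and bounds the remaining contribution by
\[
CE\,\xi^2\big\{(|\xi|+n^{-1/2})\kappa M\sqrt n+(\hat\xi^2+1/n)\kappa Mn\big\}\le C\kappa\varepsilon_n .
\]

Now (\ref{smooth}) and (\ref{stein}) give $\Delta\le Ch+C_1\varepsilon_n(1+\Delta/h)$, with $C_1$ independent of $h$. The choice $h=2C_1\varepsilon_n$ yields $\Delta\le C\varepsilon_n$.

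\medskip\noindent\emph{Step 5: the mean.} Let each entry have the given law with probability $\tau$, and be Gaussian otherwise. These mixtures satisfy (\ref{mom}). The derivative of $EW$ in $\tau$ is the sum over $k$ of the integral of $E\delta_k(s)$ against the difference of the two laws. Insert (\ref{E2}). The terms $2se_k$ and $s^2o^2$ integrate to zero. The terms in $o$ and $o\eta$ have nonrandom coefficients $O(n^{-3/2})$, and the term in $\eta$ has coefficient $O(M/n^2)$. By (\ref{S1}) with $\mathcal F=1$ and $r=1$, they contribute $O(\varepsilon_n)$. The error in (\ref{E2}) contributes at most $Cn^2(n^{-3}+M^2n^{-3})$. Hence $EW=E_GW+O(\varepsilon_n)$.

Finally, $E_G\log(1+d_ay_k^2)=d_a/N-3d_a^2/(2N^2)+O(n^{-3})$. So (\ref{W}) and Proposition \ref{P1} give $E_GW=\mu+O(1/n)$. Since $\sigma\zeta+U$ has a bounded density, replacing $EW$ by $\mu$ costs $O(\varepsilon_n)$. \qed

\subsection{Proof of Theorem \ref{T2}}

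Take $A=dI_p$. Write $\log(1+dx^2)=dx^2-\phi(x)$. With dots for derivatives, $|\dot\phi(x)|\le C|x|\hat x^2$ and $|\ddot\phi(x)|\le C\hat x^2$. The statistic $W=\rL^*$ equals the right side of (\ref{W}) plus
\[
R=\sum_k\{\log(1+dX_k^2)-\log(1+dy_k^2)\}-\langle Y,\mathcal TY\rangle .
\]
Here $e_k=-(d/n)\sum_{j\ne i}y_{ja}$, so $\|e_k\|_3\le C/n$, and $X_k=(N/n)y_k+e_k/d$. The definition of $R$ gives $|\partial_kR|\le C(1+|e_k|)$, and also
\[
\partial_kR=-\frac{2d}ny_k-\{\dot\phi(X_k)-\dot\phi(y_k)\}+\frac1n\sum_j\dot\phi(X_{ja}).
\]
At $y_k=s$, use the first bound for $|s|>n$ and this identity for $|s|\le n$. We obtain
\[
|\partial_kR|\le C\{\min(|s|/n,1)+\hat s^2|e_k|+\Xi_k\},\qquad\Xi_k=|e_k|^{3/2}+\frac1n\sum_{j\ne i}|y_{ja}|\hat y_{ja}^2,
\]
and $E\Xi_k^2\le CM/n^3$ by (\ref{mom}). The increment $R_k(s)$ of $R$ from $0$ to $s$ is at most $|s|$ times this bound. Since $s^2\min(s^2/n^2,1)\le|s|^3\hat s/n$, it follows that
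\[
ER_k(\xi)^2\le CM/n^3,\qquad\|E_\xi\{\xi R_k(\xi)\}\|_2\le CMn^{-5/2}.
\]
Thus (\ref{inc}) holds for the present $W$. Run Steps 2--4 with $U$ and $\chi_a$ replaced by zero. The third term of (\ref{split}) is then absent, and the rest of those steps uses the increments only through (\ref{inc}). Formula (\ref{var}) again gives $\sigma^2$. Hence $d_K(W-EW,\sigma\zeta)\le C\varepsilon_n$.

By Step 5 and $E\langle Y,\mathcal TY\rangle=0$, we have $EW=\mu+ER+O(\varepsilon_n)$, where
\[
ER=-\gamma d-\sum_kE\{\phi(X_k)-\phi(y_k)\}.
\]
Multiplying $y_k$ by $N/n$ changes $E\phi$ by $O(M/n^3)$. Adding the independent centered variable $e_k/d$ changes it by at most $CEe_k^2(y_k^2+|e_k|)\le Cn^{-3}$. So $ER=-\gamma d+O(M/n)$. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{C1}]
We follow the idea of Hall's leading term bounds for sums \cite{Ha}. Note that $c/n\le L_n\to0$. By Theorem \ref{T1} we may replace the rLRT by $\sigma\zeta+\sum_k\chi_k$, where the $\chi_k$ are i.i.d.\ and $cy_k^2\le\chi_k\le Cy_k^2$ for large $n$. Let $\tilde\chi=\min(\chi_k,1)$, so that $P(\chi_k>1)\le E\tilde\chi^3\asymp L_n/n^2$. Put
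\[
T=\sigma\zeta+\sum_k(\chi_k-E\tilde\chi),\qquad b=\sigma^2+np\,\Var\tilde\chi\in[c,C].
\]
Truncation and the classical Berry--Esseen theorem give $d_K(T,\sqrt b\,\zeta)\le CL_n$, which is the upper bound. The same bound holds if one summand is omitted and any others are replaced by independent $N(0,\Var\tilde\chi)$ variables $\zeta_k$.

Let $\Psi(x)=\int_0^xs^2e^{-s^2/(4b)}ds$. Dividing Fourier transforms gives $\Psi(x)=Ef(x+\sqrt b\,\zeta)$ for some $f$ whose derivative is a Schwartz function, uniformly in $b$. By Taylor's formula, the function $w\mapsto Ef(w+\chi_k-E\tilde\chi)-Ef(w+\zeta_k)$ has total variation at most $CL_n/n^2$. Replace the summands one at a time, and each time replace the sum of the others by $\sqrt b\,\zeta$. Since $\Psi$ is odd and $E\tilde\chi\le C/n$,
\[
Ef(T)=np\,E\Psi(\chi_k-E\tilde\chi)+O(L_n^2)\ge cL_n-C/n-CL_n^2 .
\]
In the infimum we need only consider normal laws within $CL_n$ of $T$, and for these $|x|+|v-b|\le CL_n$. The function $\Psi$ and its first two derivatives vanish at zero, so $Ef(x+\sqrt v\,\zeta)=O(L_n^2)$. Thus $Ef(T)\le Cd_K(T,x+\sqrt v\,\zeta)+CL_n^2$, which gives the lower bound. Lastly, $nL_n$ increases to $Ez^6$.
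\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
A superscript $0$ marks the null matrices. The law of large numbers gives $\tr S-\tr S^0=\sum\beta_j+o_P(1)$. By Lemma \ref{L2}(b) and polarization,
\[
\frac{\det(I+tS)}{\det(I+tS^0)}=\det\{I+(I-Q^0)(\Sigma-I)\}=\prod_j(1+d\beta_j)+o_P(1).
\]
This gives the first shift. For the second it remains to show that $\sum_k\{\phi(X_k)-\phi(X_k^0)\}=o_P(1)$. Let $r_a$ be the norm of column $a$ of $\Sigma^{1/2}-I$, so that $\sum r_a^2=O(1)$. Then $\|X_k-X_k^0\|_3\le Cr_a/\sqrt n$. Also, $|X_k^0|(\hat X_k^0)^2$ has $L^{3/2}$ norm at most $C(M/n^2)^{2/3}=o(1/n)$. Since $|\phi(x+e)-\phi(x)|\le C|e|(|x|\hat x^2+e^2)$, the sum has $L^1$ norm at most $o(n^{-1/2})\sum r_a+O(n^{-1/2})=o(1)$. The power formula follows from Theorem \ref{T2}.
\end{proof}

\subsection{Technical lemmas}\label{tech}

Under $E_\tau$, each pair $(y_k,y_k')$ has its given law with probability $\tau$ and its Gaussian law otherwise.

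\begin{lemma}\label{L1}
Let $\Theta$ and $\beta_k,\tilde\beta_k\ge0$ be functions of $(Y,Y')$, with $\Theta$ of at most quadratic growth. Let $\Theta^k(s)$ be the value of $\Theta$ after adding $s\in\mathbb R^2$ to $(y_k,y_k')$.
\begin{enumerate}
\item[(a)] If always $|\Theta^k(s)-\Theta|\le|s|(\beta_k+\hat s\tilde\beta_k)$, then $\Var\Theta\le C\sum_kE(\beta_k^2/n+M\tilde\beta_k^2/n^2)$.
\item[(b)] If $\Theta^k(s)$ is always within $|s|^3(\beta_k+\hat s\tilde\beta_k)$ of a quadratic polynomial in $s$, then $|E\Theta-E_G\Theta|\le C\sup_\tau\sum_kE_\tau(\beta_kn^{-3/2}+M\tilde\beta_k/n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\Omega_k$, (\ref{mom}) gives $\Var_k\Theta\le C(\beta_k^2/n+M\tilde\beta_k^2/n^2)$. Apply (\ref{insert}) and Proposition \ref{P2}(a).

(b) The derivative of $E_\tau\Theta$ is $\sum_kE_\tau I_k$, where $I_k$ is the integral of $\Theta$ in the $k$th pair against the difference of the two laws. Quadratic polynomials integrate to zero, so $|I_k|\le C(\beta_kn^{-3/2}+M\tilde\beta_k/n^2)$ on $\Omega_k$. Apply (\ref{insert}).
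\end{proof}

We record two facts. Let $G^s=(H+sV_k)^{-1}$. The difference $G^s-G=-sGV_kG^s$ has rank at most two and norm at most $C\hat s$. For any matrix $\Lambda$, take $\beta_k=|\tr(G\Lambda GV_k)|$ and $\tilde\beta_k=C(\|\Lambda Gb_i\|+\|\Lambda Gc_a\|)$. Then
\begin{equation}\label{res}
|\tr\,\Lambda(G^s-G)|\le|s|(\beta_k+\hat s\tilde\beta_k),\qquad\sum_k\beta_k^2\le C\|\Lambda\|_F^2,\qquad\sum_k\tilde\beta_k^2\le Cn\|\Lambda\|_F^2 .
\end{equation}
Next write $Y=Y_1+Y_2$, where $Y_1$ is obtained by clipping the entries to $[-1,1]$ and centering them. By (\ref{mom}) and Proposition \ref{P2}(b,d),
\begin{equation}\label{norm}
E\|Y_2\|_F^2\le CM,\qquad E\|Y\|^2\le CM .
\end{equation}
The same bounds hold under $E_\tau$.

\begin{lemma}\label{L2}
Let $x$ be a nonrandom unit vector and let $|\omega_a|\le1$ be nonrandom. Put $\tilde u_i=u_i-m$ and $\tilde v_a=v_a-d_a/m$.
\begin{enumerate}
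\item[(a)] $\|e_k\|_3+\|o_k\|_3\le Cn^{-1/2}$.
\item[(b)] Each of $x^\top(I-Q-D)x$, $\tilde u_i$, $\tilde v_a$ and $\eta_k$ has second moment at most $CM/n$.
\item[(c)] $\sum_k\omega_ao_k=0$ and $E|\sum_k\omega_a\eta_k|\le CMn$. The sums of $\omega_ae_k$, $\omega_ao_k\eta_k'$ and $\omega_ae_k\eta_k'$ have $L^1$ norm at most $CM\sqrt n$.
\item[(d)] $E|\sum_k(g_kg_k'-E_Gg_kg_k')|\le CM^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $e_k$ this is Rosenthal's inequality. Let $X_i,Y_i$ denote rows, written as columns, and let $\bar Y$ be the mean of the rows of $Y$ other than $i$. Then $X_i=(N/n)\Sigma^{1/2}(Y_i-\bar Y)$ and $S=S_i+(n/N)X_iX_i^\top$, where $S_i\ge0$ does not depend on $Y_i$. By the Sherman--Morrison formula,
\[
|o_k|\le t|X_i^\top(I+tS_i)^{-1}\Sigma^{1/2}\mathbf e_a|\le|Y_i^\top w|+C\|\bar Y\|,
\]
with $w$ bounded and independent of $Y_i$. Apply Rosenthal's inequality to $Y_i^\top w$ and to each coordinate of $\bar Y$.

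(b) For a bounded nonrandom $w\in\mathbb R^{n+p}$, (\ref{res}) and Lemma \ref{L1}(a) give $\Var(w^\top Gw)\le CM/n$. The remainder after the quadratic Taylor polynomial is $-s^3w^\top GV_kGV_kG^sV_kGw$. It is at most $|s|^3\beta_k$, where
\[
\beta_k=C(|w^\top Gb_i|+|w^\top Gc_a|)(|b_i^\top Gw|+|c_a^\top Gw|),\qquad\sum_k\beta_k\le Cn .
\]
By Lemma \ref{L1}(b), the mean is within $Cn^{-1/2}$ of its Gaussian value. Proposition \ref{P1} gives $E_GQ$, and hence $E_Gv_a=d_a/m+O(1/n)$. It also gives $E_Gu_i=m+O(1/n)$, by exchangeability and $\sum_iu_i=N-\tr(I-Q)$. The bound for $\eta_k$ follows from
\begin{equation}\label{eta}
\eta_k=\tilde u_id_a/m+m\tilde v_a+\tilde u_i\tilde v_a .
\end{equation}

(d) Let $\Theta$ be $\tr(A_1G)$, $\tr(A_1GA_2G')$ or $\tr(A_1YA_2G')$, with nonrandom $A_1,A_2$ of bounded norm. Put $\Gamma=1$ in the first two cases and $\Gamma=1+\|Y\|$ in the third. A derivative of order $1\le j\le4$ in $(y_k,y_k')$ is a sum of boundedly many products of $j$ matrix entries. The matrices do not depend on $k$, and the product of their norms is at most $C\Gamma$. Each of the indices $i,a$ occurs $j$ times in a product. Thus all these derivatives are $O(\Gamma)$. For odd $j$, some entry carries both indices, so the squares of the derivatives sum over $k$ to $O(n\Gamma^2)$. Also $|\Theta^k(s)-\Theta|\le C\Gamma|s|$, as one sees by changing $y_k'$ first and then $y_k$.

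Both parts of Lemma \ref{L1} therefore apply, with $\tilde\beta_k=C\Gamma$ and with $\beta_k$ the size of the first or third derivatives. By (\ref{norm}),
\begin{equation}\label{trace}
E|\Theta-E_G\Theta|\le CM\ \text{ in the first two cases},\qquad E|\Theta-E_G\Theta|\le CM^{3/2}\ \text{ in the third}.
\end{equation}
This covers every term of $\sum g_kg_k'=\langle\mathcal TY-\mathsf O,\mathcal TY'-\mathsf O'\rangle$ except $\langle Y,\mathcal T^2Y'\rangle$. That term has the same mean as in the Gaussian case, and its off-diagonal part has bounded variance. For its diagonal part, split according to whether $\max(|y_k|,|y_k'|)\le1$. By (\ref{mom}), for bounded nonrandom $w_k$,
\begin{equation}\label{diag}
E\Big|\sum_kw_k(y_ky_k'-r/N)\Big|\le CM .
\end{equation}

(c) The column sums of $\mathsf O$ vanish, and $\sum\omega_ae_k$ is a linear form in $Y$ of variance $O(n)$. By (\ref{trace}), $\sum_i\tilde u_i$ and $\sum_a\omega_a\tilde v_a$ have $L^1$ norm $O(M)$. With (\ref{eta}) this bounds $\sum\omega_a\eta_k$. Since $\|\mathsf O\|\le C$, we have $|\sum\omega_ao_k\eta_k'|\le C\sqrt n(\|\tilde u'\|+\|\tilde v'\|)$, and (b) applies.

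For $\sum\omega_ae_k\eta_k'$, use (\ref{eta}) again. Its first two terms contribute $O(\sqrt{Mn})$ by Cauchy--Schwarz, because $E\|(\mathcal TY)w\|^2\le C\|w\|^2$ for nonrandom $w$, and likewise for the transpose. The third is at most $C\|\tilde u'\|\|\tilde v'\|\|Y\|_F$. Here $\|\tilde u'\|\|\tilde v'\|$ is at most $Cn$ and has mean $O(M)$. Also $\|Y\|_F\le C\sqrt n+n^{-1/2}\big|\|Y\|_F^2-np/N\big|$. So (\ref{diag}) with $r=1$ gives the bound $CM\sqrt n$.
\end{proof}

\begin{lemma}\label{L3}
Let $J$ be a random nondecreasing function with $0\le J\le C$ and $EJ(s)\le C\kappa s$. Let $\bar\alpha_k=1+\sqrt n(|e_k|+|e_k'|+|o_k|+|o_k'|+\Xi_k)$, where $\Xi_k\ge0$ and $E\Xi_k^2\le CM/n^3$. For every constant $\theta>0$,
\[
E\sum_k\bar\alpha_k^2J(\theta\bar\alpha_k/n)\le Cn(\kappa\theta+M),\qquad E\sum_k\bar\alpha_k^2J(\theta/n)\le Cn\{\min(\kappa\theta,n)+M\}.
\]
\end{lemma}

\begin{proof}
Bound $\bar\alpha_k$ by a multiple of its largest component. It then suffices to prove
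\[
E\sum_kw_k^2J(\theta|w_k|/\sqrt n)\le C(\kappa\theta+M),\qquad E\|w\|_F^2J(\theta/n)\le C\{\min(\kappa\theta,n)+M\}
\]
when the array $w$ is the constant $n^{-1/2}$, $\Xi$, $\mathcal TY_2$, $\mathcal TY_1$ or $\mathsf O$. The primed arrays are treated identically. The first case is immediate, and the next two follow from $E\|w\|_F^2\le CM$.

In the last two cases, let $\Theta_l=\sum_k(|w_k|-l)_+^2$ for $l\ge0$. This is the squared distance from $w$ to a cube. Its gradient in $w$ is $2$-Lipschitz and has norm at most $2\|w\|_F$, where $E\|w\|_F^2\le Cn$. Adding $s$ to $y_k$ moves $w$ by at most $C\hat s$. So $\Theta_l$ changes by a term linear in this displacement, plus $O(\hat s^2)$. For $w=\mathsf O$ bound the linear term by (\ref{res}). For $w=\mathcal TY_1$ it is at most $|s|\,|(\mathcal T\nabla_w\Theta_l)_k|$. Lemma \ref{L1}(a) gives $\Var\Theta_l\le CM$. The case $l=0$ proves the second bound.

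For the first, let $C_0\ge1$ bound all $|o_k|$, and let $l$ run over the numbers $2^jn^{-1/2}\le C_0$, $j\ge0$. Then
\[
\sum_kw_k^2J(\theta|w_k|/\sqrt n)\le4pJ(2\theta/n)+4\sum_l\Theta_lJ(4\theta l/\sqrt n)+C\sum_kw_k^41\{|w_k|>C_0\}.
\]
The first term has mean $O(\kappa\theta)$. The last vanishes for $\mathsf O$, and has mean $O(M)$ for $\mathcal TY_1$ by Rosenthal's inequality. In the middle term use $\Theta_l\le E\Theta_l+l^{-2}+l^2(\Theta_l-E\Theta_l)^2$. Its mean is at most
\[
\frac{C\kappa\theta}{\sqrt n}\sum_l(lE\Theta_l+l^{-1})+CM\sum_ll^2\le C(\kappa\theta+M),
\]
because $\sum_llE\Theta_l\le C\sum_kE|w_k|^3\le C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Write $S=\sum_{i\le N}x_ix_i^\top$ with independent $x_i\sim N(0,\Sigma/N)$. For $0\le s\le t$, define $Q_s,m_s,D_s,\rho_s$ with $s$ in place of $t$. Put
\[
\ell_s=\log\det(I+sS),\quad\check m_s=1-N^{-1}\tr(I-Q_s)\in[0,1],\quad\bar m_s=E\check m_s,\quad T_s=(I+s\bar m_s\Sigma)^{-1}.
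\]
Every moment of $\|S\|$ is bounded. The Gaussian Poincar\'e inequality, applied to a function and to its square, therefore bounds the centered $L^4$ norms of $\ell_s$, $\tr(A_1Q_s)$ and $\tr(A_1\partial_sQ_s)$ by $C$ whenever $\|A_1\|\le C$. For a smooth scalar $\Theta$, integration by parts in $I-Q_s=s\sum_iQ_sx_ix_i^\top$ gives
\begin{equation}\label{loop}
E\Theta(I-Q_s)=sE\Big[\Theta\Big(\check m_sQ_s+\frac sN\partial_sQ_s\Big)+\frac1N\sum_iQ_sx_i(\nabla_{x_i}\Theta)^\top\Big]\Sigma .
\end{equation}

Take $\Theta=1$. Then $EQ_s=T_s-s\mathcal E_s\Sigma T_s$, where $\mathcal E_s=\Cov(\check m_s,Q_s)+(s/N)\partial_sEQ_s$. Both $\mathcal E_s$ and $\partial_s\mathcal E_s$ have norm $O(1/n)$. Taking traces,
\[
\bar m_s-1+N^{-1}\tr(I-T_s)=-(s/N)\,\tr(\mathcal E_s\Sigma T_s).
\]
As a function of $\bar m_s$, the left side vanishes at $m_s$ and has derivative at least one. At $m_s$ the derivative is $(1-\rho_s)/m_s$. Hence $\bar m_s-m_s=O(s/n)$, and differentiating the equation gives $\partial_s(\bar m_s-m_s)=O(1/n)$. It follows that
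\begin{equation}\label{C1b}
\|EQ_s-I+D_s\|+\|\partial_s(EQ_s+D_s)\|\le C/n .
\end{equation}
Substitute this into the trace equation. Since $\Cov(\check m_s,\tr\,Q_s\Sigma T_s)=O(1/n)$, we get $N(\bar m_s-m_s)(1-\rho_s)=\frac s2\partial_s\rho_s+O(s/n)$. Thus
\[
s\partial_sE\ell_s=N(1-\bar m_s)=\tr D_s+\tfrac s2\partial_s\log(1-\rho_s)+O(s/n).
\]
By (\ref{fix}), $\tr D_s=s\partial_s\{\log\det(I+sm_s\Sigma)+N(m_s-1-\log m_s)\}$. Dividing by $s$ and integrating gives the mean.

Now take $\Theta=\ell_t-E\ell_t$, for which the sum over $i$ in (\ref{loop}) is $2tQ_sSQ_t$. Put $k_s=s\partial_s\Cov(\ell_t,\ell_s)=-NE\Theta\check m_s$. In (\ref{loop}), split off the mean of $\check m_s$, multiply by $T_s$ and take the trace. The $L^4$ bounds give
\[
(1-\rho_s)k_s=\frac{2t}N\tr\{E(Q_sSQ_t)D_s\}+O(s/n).
\]
Since $Q_sSQ_t=(Q_s-Q_t)/(t-s)$, its mean is $(D_t-D_s)/(t-s)+O(1/n)$ by (\ref{C1b}). Let $\rho_{st}=N^{-1}\tr D_sD_t$. Divide (\ref{fix}) by $tm_t$ and subtract the corresponding equation at $s$. This gives the first identity below, and the second is its limit as $t\to s$:
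\[
t\,\frac{D_t-D_s}{t-s}=\frac{m_sD_t(I-D_s)}{1-\rho_{st}},\qquad s\partial_sD_s=\frac{m_sD_s(I-D_s)}{1-\rho_s}.
\]
Therefore $k_s=-2s\partial_s\log(1-\rho_{st})+O(s/n)$. Dividing by $s$ and integrating gives the variance.
\end{proof}

\end{document}
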